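\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\En}{\mathcal{E}^{\mathsf n}}
\newcommand{\Eu}{\mathcal{E}^{\mathsf u}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Implementation by Nested and Universal Removal of Strictly Dominated Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which social choice functions can be implemented by iterated strict dominance, and how the answer depends on the removal procedure. Information is complete; there are finitely many agents, alternatives and states; no agent is ever completely indifferent; and mechanisms may use lotteries but not transfers. Under nested removal, where the dominating strategy must still be in the game, a function is implementable if and only if it respects unanimity. This remains true when removal is required to be order independent. Under universal removal, with three or more agents and the no-worst-alternative condition, implementability is equivalent to strict Maskin monotonicity**, and the mechanism can be chosen so that the two procedures coincide. Under a uniform no-worst-alternative condition, implementability with all reductions completely bounded is equivalent to strict Maskin monotonicity*, together with an overlap condition if there are two agents. In that case there is a dominance solvable mechanism with compact message spaces and a separately continuous outcome function, so that every belief has a best reply.

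\bigskip
\noindent JEL CLASSIFICATION: C72, D71, D82
\end{abstract}

\section{Introduction}

Strictly dominated strategies can be removed from a game in two ways. The \textit{nested} procedure, found in many textbooks, looks for dominating strategies among those still in the game. The \textit{universal} procedure looks for them in the original strategy set. The distinction matters only in infinite games. \cite{crescenzi} shows that the procedures generate the same elimination sequences exactly when the reductions along those sequences are \textit{completely bounded}: whatever is dominated is dominated by something undominated. His Example 2 is a game in which nested removal is order independent and still misses the universal outcome.

How much is at stake in this distinction? Boundedness comes from implementation theory, where \cite{jackson} measured its force by asking what a designer can achieve with and without it. For one round of weak dominance, he found that almost any social choice function is implementable without boundedness, and only strategy-proof ones are implementable with it. We put the same question to iterated strict dominance. It is a demanding test, because a designer chooses the game and can exploit any gap between the procedures.

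We work with complete information and finitely many agents, alternatives and states. Agents maximize expected utility, and none is ever indifferent among all alternatives. The designer can use lotteries but has no money. She need not be able to punish one agent without punishing the others; at some states they may all have the same preferences. Implementation is exact, and domination is by pure strategies.

Theorem \ref{thm:nested} says that nested removal imposes almost no discipline. With two or more agents, a function is implementable if and only if it is unanimous. The implementing mechanism passes the usual checks. Every order of removal has the same outcome, countably many rounds suffice, and complete boundedness can fail only at the final reduction. Thus the phenomenon in Crescenzi's example is strong enough to implement the Borda rule, King Solomon's judgment, or a rule that always sides with the minority.

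Theorem \ref{thm:universal} concerns three or more agents and functions that never select an agent's worst outcome. It shows that universal implementability is equivalent to strict Maskin monotonicity**. It also shows that the equivalence of the two procedures costs the designer nothing: whatever can be implemented universally can be implemented by a mechanism whose nested and universal elimination sequences coincide.

One may want more, namely that \textit{all} reductions be completely bounded, whether or not an elimination sequence visits them. This excludes the canonical mechanisms for rationalizable implementation, in which agents can face strategy profiles with no best reply. Under a uniform version of the no-worst-alternative condition, Theorem \ref{thm:compact} gives the exact price. Monotonicity** must be strengthened to monotonicity*, with an overlap condition if there are two agents. These conditions already yield a dominance solvable mechanism with compact message spaces and a separately continuous outcome function. For one-to-one functions that never select a worst outcome, both forms of monotonicity reduce to Maskin's. With three or more agents we therefore obtain, for such functions, a version of the theorem of \cite{maskin} in which the mechanism is dominance solvable, is bounded in Jackson's sense, has best replies to all beliefs, and uses no transfers.

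All three constructions use a \textit{ladder}, as in Crescenzi's example. Agents name integers, and whoever names the lowest gains by moving up one step. Every integer is eventually removed, although there is a best reply to each. In the first two theorems the ladder shields the truthful messages for as long as any unwanted message remains. In the third it replaces money. We split the interests of each pair of agents into an opposed part and a common part. The opposed part supports an ordinary fine. The common part supports a joint bonus, which the ladder carries off to infinity, so that the same small bonus can be offered again and again.

\paragraph*{Related work.} Nested removal in infinite games is analyzed by \cite{ds}, and universal removal by \cite{cll}. \cite{apt}, \cite{lqq} and \cite{crescenzi} give conditions on a game under which elimination procedures are order independent or agree with one another. We take the game to be the designer's choice and determine what such conditions imply for social choice.

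The monotonicity conditions are not ours. \cite{bmt} introduce strict Maskin monotonicity* for rationalizable implementation and show that it is necessary under a best-response property. \cite{xiong} introduces monotonicity** and shows that it characterizes rationalizable implementation with three or more agents and no worst alternative. Our necessity arguments adapt theirs. Their sufficiency proofs use integer games in which some beliefs have no best reply, and our contribution lies on that side.

\cite{am} obtain approximate implementation in iterated strict dominance by finite mechanisms, under an assumption that provides small individual fines. \cite{cksx} obtain exact rationalizable implementation by finite mechanisms with transfers. From these papers we borrow small dictatorial lotteries, the splitting of the outcome among many reports, and challenges tied to a declared type. \cite{ks} show that assumptions resembling transfers cannot simply be dropped if each agent has a best strategy profile in the mechanism. Theorem \ref{thm:compact} shows that, under complete information, they can be dropped while keeping compactness, boundedness and best replies.

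\paragraph*{Paper structure.} Section \ref{sec:model} contains the definitions. Section \ref{sec:results} characterizes nested and universal implementation and gives examples. Section \ref{sec:compact} treats mechanisms in which every reduction is completely bounded. Section \ref{sec:discussion} comments on interpretation and scope. The three longer constructions are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Environments and mechanisms}

The agents are $I=\{1,\dots,n\}$, with $n\geq 2$. The set $Z$ of alternatives is finite, $\Delta\subseteq\mathbb{R}^Z$ is the set of lotteries, and $\bar z$ is the uniform lottery. A non-constant expected utility preference is represented by a unique vector $\tau\in\mathbb{R}^Z$ whose coordinates sum to zero and whose Euclidean norm is one. We call such a vector a \textbf{type}. Its utility from a lottery $y$ is $\tau\cdot y$.

This normalization has three convenient consequences. Adding a small multiple of a type to a lottery with full support gives another such lottery. Distinct types satisfy $\tau\cdot\tau'<1=\tau\cdot\tau$. And the utilities of two lotteries differ by less than $2$.

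A \textbf{state} is a profile of types $\theta=(\theta_i)_{i\in I}$. The set $\Theta$ of possible states is finite and need not be a product. Its $i$th projection is $\Theta_i$. The agents know the state and the designer does not. A \textbf{social choice function} is a map $f:\Theta\to\Delta$. If $f$ is constant on a non-empty set $P\subseteq\Theta$, we write $f(P)$ for its value.

A \textbf{mechanism} $(M,g)$ consists of non-empty message sets $M_i$, with product $M$, and an outcome function $g:M\to\Delta$. At state $\theta$ it induces the game in which $i$'s payoff is $\theta_i\cdot g(m)$.

\subsection{Elimination sequences and implementation}

We follow the terminology of \cite{crescenzi}. Fix a mechanism and a state $\theta$. A \textbf{reduction} is a set $R=\prod_i R_i$ with $R_i\subseteq M_i$. Relative to a non-empty $R$, a message $b\in M_i$ \textbf{dominates} $a\in M_i$ if
\[
\theta_i\cdot g(b,m_{-i})>\theta_i\cdot g(a,m_{-i})\quad\text{for all }m_{-i}\in R_{-i}.
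\]
A message is \textbf{undominated} if no member of $M_i$ dominates it. A \textbf{universal round} removes from each $R_i$ any set of dominated messages. The round is \textbf{nested} if each message removed from $R_i$ is dominated by a member of $R_i$. The empty reduction is terminal.

An \textbf{elimination sequence} of either kind is indexed by ordinals. It starts at $M$, performs a round of that kind at successor stages, takes intersections at limit stages, and reaches a reduction from which no such round removes anything. This is its \textbf{maximal reduction}. The classes of nested and universal sequences are $\En$ and $\Eu$. The \textbf{range} of a class is the set of reductions its sequences visit. A class is \textbf{order independent} if it has only one maximal reduction. The \textbf{fast} nested sequence removes as much as possible in every round.

A reduction $R$ is \textbf{completely bounded} if, relative to $R$, every dominated message in any $R_i$ is dominated by an undominated member of $M_i$. A class is completely bounded if all reductions in its range are. We use the following facts.
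\begin{itemize}
\item[(F1)] $\Eu$ is order independent \citep[Theorem 1]{cll}. We denote its maximal reduction at $\theta$ by $U(\theta)$.
\item[(F2)] $\En=\Eu$ if and only if $\En$ is completely bounded \citep[Theorem 2]{crescenzi}.
\item[(F3)] If strategy sets are compact and each payoff is upper semicontinuous in the player's own strategy, then all reductions are completely bounded \citep[Proposition 1]{crescenzi}.
\item[(F4)] If a non-empty $R$ is visited by an elimination sequence, then $R_i$ contains every message of $i$ that is undominated relative to $R$. In particular, it contains all best replies to profiles in $R_{-i}$. Also, if all messages of a non-empty reduction are undominated relative to it, then none of them is ever removed.
\end{itemize}
Fact (F4) holds because a message that is undominated relative to one reduction is undominated relative to every larger one.

\begin{definition}
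A mechanism \textbf{implements $f$ by nested removal} if, at each state $\theta$, every maximal nested reduction is non-empty and $g$ equals $f(\theta)$ on it. It \textbf{implements $f$ by universal removal} if, at each $\theta$, the set $U(\theta)$ is non-empty and $g$ equals $f(\theta)$ on it.
\end{definition}

\section{Results}\label{sec:results}

Our first two theorems are proved in two steps. We first build a finite mechanism in which false reports can be removed with the help of auxiliary messages. We then attach a ladder, which disposes of the auxiliary messages and protects the truth. The following definition says what the first step must deliver.

\begin{definition}\label{def:screening}
A \textbf{screening mechanism} for $f$ has finite message sets $\Theta\sqcup X_i$ and an outcome function $G$. It comes with maps $t$ from each $X_i$ onto $\Theta_i$, and with sets $S_i(\theta)\subseteq\Theta$ such that $\theta\in S_i(\theta)$. Write $S(\theta)=\prod_iS_i(\theta)$ and $X_i(\theta)=\{x_i\in X_i:t(x_i)=\theta_i\}$. We require the following at each state $\theta$.
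\begin{enumerate}
\item[(S1)] $G=f(\theta)$ on $S(\theta)$, and $G(x)$ has full support whenever $x\notin\Theta^n$.
\item[(S2)] Three rounds reduce the game to $\prod_i(S_i(\theta)\cup X_i(\theta))$. The first removes exactly the sets $X_i\setminus X_i(\theta)$. In every round, each removed message of $i$ is dominated by a member of $X_i(\theta)$.
\end{enumerate}
\end{definition}

The reduction in (S2) need not be maximal. In particular, the truthful message $\theta$ may itself be dominated.

\begin{lemma}\label{lem:ladder}
Given a screening mechanism and $\zeta>0$, there is a countable mechanism $(M,g)$, with $\Theta\subseteq M_i$ and $g=G$ on $\Theta^n$, such that at each state $\theta$:
\begin{enumerate}
\item[a)] Every reduction in the range of $\En$ contains $(\theta,\dots,\theta)$;
\item[b)] Every reduction in that range that is not contained in $S(\theta)$ is completely bounded and is not maximal;
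\item[c)] The fast nested sequence is contained in $S(\theta)$ by stage $\omega$.
\end{enumerate}
If $n\geq3$, then in addition:
\begin{enumerate}
\item[d)] For each $m_i\in M_i\setminus\Theta$ there is $x_i\in X_i$ with $\|g(m_i,m_{-i})-G(x_i,m_{-i})\|<\zeta$ for all $m_{-i}\in\Theta^{n-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:ladder}.
\end{proof}

Call a lottery \textbf{top} for $i$ at $\theta$ if it maximizes $\theta_i\cdot y$ over $\Delta$. The function $f$ is \textbf{unanimous} if $f(\theta)=y$ whenever $y$ is in the image of $f$ and is top for every agent at $\theta$. The condition is vacuous if the agents never share a top alternative.

\begin{theorem}\label{thm:nested}
For any $n\geq2$, the following are equivalent:
\begin{enumerate}
\item[1)] Some mechanism implements $f$ by nested removal;
\item[2)] Some countable mechanism implements $f$ by nested removal and, at every state, $\En$ is order independent, its non-maximal reductions are completely bounded, and the fast sequence reaches its maximal reduction by stage $\omega$;
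\item[3)] $f$ is unanimous.
\end{enumerate}
\end{theorem}
\begin{proof}
That 2) implies 1) is immediate.
\begin{itemize}
\item $\bm{1)\implies3).}$ Suppose $f(\theta')$ is top for everyone at $\theta$. Some profile has outcome $f(\theta')$. It is a Nash equilibrium at $\theta$, so by (F4) it is never removed there. Hence $f(\theta)=f(\theta')$.

\item $\bm{3)\implies2).}$ We construct a screening mechanism. Let $S_i(\theta)=f^{-1}(f(\theta))$ if $f(\theta)$ is top for $i$ at $\theta$, and let $S_i(\theta)=\{\theta\}$ otherwise. Let $X_i=\Theta_i$. For $x_i\in X_i$, let $t(x_i)=x_i$ and let $z(x_i)$ be a top lottery of the type $x_i$. For $x_i\in\Theta$, put $t(x_i)=0$ and $z(x_i)=f(x_i)$. If $x\in\Theta^n$ and all the lotteries $f(x_i)$ are equal, let $G(x)$ be their common value. Otherwise let
\begin{equation}\label{eq:dictator}
G(x)=\frac{1-\eta}{n}\sum_j z(x_j)+\eta\Big(\bar z+\varepsilon\sum_j t(x_j)\Big),
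\end{equation}
where $\varepsilon=1/(2n|Z|)$ and $\eta>0$ is small. Then (S1) holds.

To check (S2), fix $\theta$. The dominating message will always be $\theta_i\in X_i$. In the first round it dominates every other member of $X_i$, since it does weakly better in the first term of \eqref{eq:dictator} and strictly better in the second.

In the second round, remove each $s\in\Theta\setminus S_i(\theta)$ for which $f(s)$ is not top for $i$. As $\eta\to0$, $G(x)$ tends to $\frac1n\sum_jz(x_j)$. So $\theta_i$ dominates $s$ when $\eta$ is small, and one $\eta$ serves for all the finitely many comparisons.

In the third round, take $s\in\Theta\setminus S_i(\theta)$ with $f(s)$ top for $i$. Then $f(s)\neq f(\theta)$, by the definition of $S_i(\theta)$. By unanimity, $f(s)$ is not top for some other agent. All her messages in $f^{-1}(f(s))$ were removed in the second round. Thus \eqref{eq:dictator} applies whenever $i$ sends $s$, and switching to $\theta_i$ gains $\eta\varepsilon$.

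Now apply Lemma \ref{lem:ladder}. Every reduction in the range of $\En$ contains $(\theta,\dots,\theta)$. Any message in $S_i(\theta)\setminus\{\theta\}$ gives $i$ a top lottery when the others send $\theta$, so by (F4) every such reduction contains $S(\theta)$. By part b), $S(\theta)$ is the only maximal nested reduction. Parts b) and c) give the remaining claims. \qedhere
\end{itemize}
\end{proof}

In the mechanism of part 2), each removed message has an undominated dominator, which survives the round. Every nested sequence therefore also meets the requirement of \cite{gkz} that dominating strategies be retained.

We turn to universal removal. Recall that $f$ is \textbf{Maskin monotonic} if, whenever $f(\theta)\neq f(\hat\theta)$, there are an agent $i$ and a lottery $y$ with $\theta_i\cdot y>\theta_i\cdot f(\hat\theta)$ and $\hat\theta_i\cdot y\leq\hat\theta_i\cdot f(\hat\theta)$.

\begin{lemma}\label{lem:necessary}
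Let $(M,g)$ implement $f$ by universal removal. Partition $\Theta$ according to the value of $U(\theta)$, and write $U(P)$ for its value on a cell $P$. Then $f$ is constant on cells. For each cell $P$ and state $\theta\notin P$, there are $i$ and $b\in M_i$ such that
\begin{equation}\label{eq:whistle}
\theta_i\cdot g(b,m_{-i})>\theta_i\cdot f(P)\quad\text{for all }m\in U(P).
\end{equation}
For each $\hat\theta\in P$, one of these lotteries satisfies $\hat\theta_i\cdot g(b,m_{-i})\leq\hat\theta_i\cdot f(P)$. In particular, $f$ is Maskin monotonic.
\end{lemma}
\begin{proof}
Constancy on cells is clear. If no $i$ and $b$ satisfy \eqref{eq:whistle}, then at $\theta$ all messages of $U(P)$ are undominated relative to $U(P)$. So $U(P)\subseteq U(\theta)$ by (F4). Against $U_{-i}(P)$, every message in $U_i(\theta)$ then gives the same outcome as the messages in $U_i(P)$. At a state in $P$ it is therefore undominated relative to $U(P)$, and hence relative to $U(\theta)$. By (F4) again, $U(\theta)\subseteq U(P)$, contradicting $\theta\notin P$. Finally, if the stated inequality failed at some $\hat\theta\in P$ for all $m\in U(P)$, then $b$ would dominate the members of $U_i(P)$ at $\hat\theta$.
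\end{proof}

For a non-empty set $P$ on which $f$ is constant, let
\[
L_i(P)=\{y\in\Delta:\ y\text{ has full support and }\hat\theta_i\cdot y<\hat\theta_i\cdot f(P)\text{ for all }\hat\theta\in P\}.
\]
Full support is only a convenience, since mixing in a little of $\bar z$ preserves finitely many strict inequalities. A type $\tau$ of agent $i$ \textbf{refutes} $P$ if $\tau\cdot y>\tau\cdot f(P)$ for some $y\in L_i(P)$. Because a small multiple of $\tau$ can be added to any member of $L_i(P)$ without leaving that set,
\begin{equation}\label{eq:norefute}
\text{if $\tau$ does not refute $P$, then }\tau\cdot y<\tau\cdot f(P)\text{ for all }y\in L_i(P).
\end{equation}
Note also that $\theta_i$ never refutes a set containing $\theta$.

\begin{definition}[\citealp{bmt,xiong}]\label{def:monotone}
Let $\cP$ be a partition of $\Theta$ such that $f$ is constant on cells. With respect to $\cP$, the function $f$ is
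\begin{itemize}
\item \textbf{strictly Maskin monotonic*} if, for each $P\in\cP$ and $\theta\notin P$, there is an agent $i$ whose type $\theta_i$ refutes $P$;
\item \textbf{strictly Maskin monotonic**} if, for each $P\in\cP$ and $\theta\notin P$, there is an agent $i$ whose type $\theta_i$ refutes $\{\hat\theta\}$ for every $\hat\theta\in P$.
\end{itemize}
When no partition is named, we mean that some partition works.
\end{definition}

The function $f$ has \textbf{no worst alternative} (NWA) if $L_i(\{\theta\})\neq\emptyset$ for all $i$ and $\theta$. It satisfies \textbf{uniform NWA} if $L_i(f^{-1}(f(\theta)))\neq\emptyset$ for all $i$ and $\theta$. Both hold if each agent has an alternative that she always ranks strictly below the selected outcome.

The next lemma supplies the finite mechanism for both remaining theorems. For two agents it needs an overlap condition, of the kind familiar from \cite{mr}:
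\begin{equation}\label{eq:overlap}
L_1(P)\cap L_2(P')\neq\emptyset\quad\text{for all distinct }P,P'\in\cP.
\end{equation}

\begin{lemma}\label{lem:base}
Let $f$ be constant on the cells of a partition $\cP$. Let $\cQ$ refine $\cP$, with $L_i(Q)\neq\emptyset$ for all $i$ and $Q\in\cQ$. Suppose that whenever $\theta\notin P\in\cP$, some agent's type $\theta_i$ refutes every $Q\in\cQ$ contained in $P$. If $n=2$, suppose also that $\cQ=\cP$ and \eqref{eq:overlap} holds.

Then there is an outcome function $G$, with messages $(s_i,t_i)\in\cQ\times(\Theta_i\cup\{0\})$, that has the following properties at each state $\theta$. Here $Q^*\in\cQ$ and $P^*\in\cP$ are the cells containing $\theta$.
\begin{enumerate}
\item[a)] $G(s,0)=f(\theta)$ if $s_i\subseteq P^*$ for all $i$, and $G(s,t)$ has full support if $t\neq0$.
\item[b)] One round removes all messages with $t_i\notin\{0,\theta_i\}$, and two more remove all messages $(s_i,0)$ with $s_i\not\subseteq P^*$. In each case the dominating message is $(s_i,\theta_i)$.
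\item[c)] Suppose each $j\neq i$ sends $(Q^*,0)$ or $(Q^*,\theta_j)$. Then $i$ strictly prefers $(Q^*,0)$ to $(Q^*,\theta_i)$, and strictly prefers the latter to any message with $s_i\not\subseteq P^*$.
\item[d)] If each $j\neq i$ sends $(Q^*,0)$, then $i$'s best replies are exactly the messages $(s_i,0)$ with $s_i\subseteq P^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:base}.
\end{proof}

\begin{theorem}\label{thm:universal}
Let $n\geq3$ and let $f$ satisfy NWA. The following are equivalent:
\begin{enumerate}
\item[1)] Some mechanism implements $f$ by universal removal;
\item[2)] Some countable mechanism implements $f$ by both procedures and has $\En=\Eu$ at every state;
\item[3)] $f$ is strictly Maskin monotonic**.
\end{enumerate}
\end{theorem}
\begin{proof}
That 2) implies 1) is immediate.
\begin{itemize}
\item $\bm{1)\implies3).}$ Use the partition of Lemma \ref{lem:necessary}. Given $\theta\notin P$, the lemma provides one agent $i$ and, for each $\hat\theta\in P$, a lottery that she strictly prefers to $f(P)$ at $\theta$ but not at $\hat\theta$. Mixing in a little of a member of $L_i(\{\hat\theta\})$ shows that $\theta_i$ refutes $\{\hat\theta\}$.

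\item $\bm{3)\implies2).}$ Apply Lemma \ref{lem:base} with $\cQ$ the partition into singletons. Identify each message $(\{\hat\theta\},0)$ with the state $\hat\theta$. Let $X_i$ consist of the other messages, with $t(s_i,t_i)=t_i$, and let $S_i(\theta)$ be the cell of $\cP$ containing $\theta$. By parts a) and b), this is a screening mechanism.

Apply Lemma \ref{lem:ladder}, with $\zeta$ below every positive payoff difference in this finite mechanism. By part d) of both lemmas, at $\theta$ every member of $S_i(\theta)$ is a best reply when the others send $\theta$. Hence all messages of $S(\theta)$ are undominated relative to $S(\theta)$. This reduction is thus completely bounded, and by (F4) it is contained in every reduction in the range of $\En$. By Lemma \ref{lem:ladder}, all other reductions in that range are completely bounded and non-maximal. Now (F2) gives $\En=\Eu$, with maximal reduction $S(\theta)$. \qedhere
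\end{itemize}
\end{proof}

\subsection{Examples}

\begin{example}[Nested but not universal]\label{ex:minority}
There are three agents and $Z=\{a,b,w\}$. Everyone has strict preferences and always ranks $w$ last. Agents 1 and 3 have fixed types, with favorites $a$ and $b$, respectively. Agent 2 favors $a$ at $\theta$ and $b$ at $\theta'$. Let $f$ side with the minority, so that $f(\theta)=b$ and $f(\theta')=a$.

Uniform NWA holds and unanimity is vacuous. So Theorem \ref{thm:nested} provides a mechanism in which every order of nested removal selects the minority's favorite. In passing from $\theta$ to $\theta'$, however, only agent 2 changes type, and $b$ becomes her top. Maskin monotonicity fails, and by Lemma \ref{lem:necessary} no mechanism implements $f$ by universal removal.

Theorem \ref{thm:nested} likewise covers the plurality and Borda rules on any finite domain with strict rankings, under any tie-breaking rule. It also covers King Solomon's problem, in which the two claimants never share a top alternative.
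\end{example}

\begin{example}[The two monotonicity conditions differ]\label{ex:stars}
Let $Z=\{x,a,b,w\}$. At each of four states, three agents share the following utilities, given before normalization:
\[
\begin{array}{c|rrrr|c}
 & x&a&b&w&f\\\hline
\theta^0&0&0&0&-1&x\\
\theta^1&0&2&0&-1&x\\
\theta^2&0&0&2&-1&x\\
\theta^3&0&1&1&-1&\bar z
\end{array}
\]
Since $w$ is always strictly worst, uniform NWA holds. Let $P=\{\theta^0,\theta^1,\theta^2\}$. The lottery $\frac23b+\frac13w$ is better than $x$ at $\theta^3$ and worse at $\theta^0$ and $\theta^1$. The lottery $\frac23a+\frac13w$ plays the same role for $\theta^2$. At $\theta^k\in P$, the lottery $\bar z+\varepsilon(\theta^k_i-\theta^3_i)$, with $\varepsilon>0$ small, shows that $\theta_i^k$ refutes $\{\theta^3\}$. So $f$ is strictly Maskin monotonic**.

It is not strictly Maskin monotonic*. At $\theta^0$ the outcome $x$ is top, so every cell with outcome $x$ would have to contain $\theta^0$. Thus $P$ would be a cell. But the last row is the average of the two above it, so $P$ is not refuted at $\theta^3$.
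\end{example}

\section{Mechanisms in which every reduction is completely bounded}\label{sec:compact}

Theorem \ref{thm:universal} guarantees complete boundedness only along elimination sequences. We now require it of all reductions. By (F3), compactness and continuity in an agent's own message are sufficient for this. Under uniform NWA, the designer loses nothing by insisting on them.

\begin{theorem}\label{thm:compact}
Let $n\geq2$ and let $f$ satisfy uniform NWA. The following are equivalent:
\begin{enumerate}
\item[1)] $f$ is implemented, by either procedure, by a mechanism all of whose reductions are completely bounded at every state;
\item[2)] $f$ is implemented, by both procedures, by a mechanism in which each $M_i$ is a countable compact metric space, $g$ is continuous in each agent's message separately, and a single profile survives at each state;
\item[3)] $f$ is strictly Maskin monotonic* with respect to a partition that, if $n=2$, also satisfies \eqref{eq:overlap}.
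\end{enumerate}
\end{theorem}
\begin{proof}
\begin{itemize}
\item $\bm{2)\implies1).}$ This is (F3).

\item $\bm{1)\implies3).}$ By (F2) the two procedures agree, so Lemma \ref{lem:necessary} applies. We use its partition. Complete boundedness of $M_i\times\{m_{-i}\}$ implies that $i$ has a best reply to each $m_{-i}$. If $m\in U(P)$ and $\hat\theta\in P$, then by (F4) all best replies at $\hat\theta$ lie in $U_i(P)$, and so they yield $f(P)$. Therefore
\begin{equation}\label{eq:strict}
\hat\theta_i\cdot g(b,m_{-i})<\hat\theta_i\cdot f(P)\quad\text{for all }\hat\theta\in P,\ m\in U(P),\ b\notin U_i(P).
\end{equation}
The message $b$ in \eqref{eq:whistle} does not yield $f(P)$, so it lies outside $U_i(P)$. By \eqref{eq:whistle} and \eqref{eq:strict}, $\theta_i$ refutes $P$.

Now let $n=2$ and $P\neq P'$. Take $m\in U_1(P')\times U_2(P)$. If $m$ belonged to both $U(P)$ and $U(P')$, then \eqref{eq:strict} would give
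\[
U_i(P)=\{b\in M_i:g(b,m_{-i})=g(m)\}=U_i(P')\quad\text{for }i=1,2,
\]
which is impossible. By symmetry, assume $m_1\notin U_1(P)$. By \eqref{eq:strict}, agent 1 finds $g(m)$ strictly worse than $f(P)$ throughout $P$, and agent 2 finds it weakly worse than $f(P')$ throughout $P'$. Uniform NWA makes $L_2(P')$ non-empty. Mixing a little of one of its members into $g(m)$ proves \eqref{eq:overlap}.

\item $\bm{3)\implies2).}$ See Appendix \ref{app:compact}. \qedhere
\end{itemize}
\end{proof}

With three or more agents and uniform NWA, our theorems describe three successively smaller classes of functions. Examples \ref{ex:minority} and \ref{ex:stars} show that both inclusions can be strict. The second gap closes for one-to-one functions.

\begin{corollary}\label{cor:maskin}
Let $n\geq3$.
\begin{enumerate}
\item[1)] A one-to-one function satisfying NWA is implementable as in part 2) of Theorem \ref{thm:compact} if and only if it is Maskin monotonic.
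\item[2)] Every one-to-one function whose values have full support is so implementable. Hence every social choice function is a limit of functions that are so implementable.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), necessity is Lemma \ref{lem:necessary}. Conversely, NWA and uniform NWA coincide for one-to-one functions. Mixing the lottery in the definition of Maskin monotonicity with a member of $L_i(\{\hat\theta\})$ gives monotonicity* for the partition into singletons. For 2), full support implies NWA. If $\theta\neq\hat\theta$, choose $i$ with $\theta_i\neq\hat\theta_i$. Then $y=f(\hat\theta)+\varepsilon(\theta_i-\hat\theta_i)$, with $\varepsilon>0$ small, verifies Maskin monotonicity.
\end{proof}

Part 2) is the conclusion of \cite{am} without their assumption on fines, with compact mechanisms in place of finite ones.

\section{Discussion}\label{sec:discussion}

\subsection{Epistemic foundations}

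\cite{cll} identify the maximal universal reduction with the behavior allowed by common knowledge that no dominated strategy is played. By (F4), this reduction lies inside every maximal nested reduction. Suppose a mechanism implements by nested removal a function that is not Maskin monotonic. By Lemma \ref{lem:necessary}, $U(\theta)$ must then be empty at some state. At that state every nested sequence predicts the desired outcome, yet no behavior at all is consistent with common knowledge of rationality. Theorem \ref{thm:nested} should therefore be read as an argument against certifying an infinite mechanism by nested removal alone, even when order independence has been checked.

\subsection{Related requirements from the previous literature}

\paragraph*{Best replies and Jackson's boundedness.} The mechanisms in part 2) of Theorem \ref{thm:compact} meet both requirements proposed by \cite{jackson}. Expected payoffs are continuous in an agent's own message by dominated convergence, so every belief has a best reply. Next, suppose $b$ weakly dominates $a$. The messages that always do at least as well as $b$ form a compact set. Maximize expected payoff over this set, under a belief with full support on the countable set $M_{-i}$. Any maximizer weakly dominates $a$ and is not itself weakly dominated.

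The surviving profile is also the only correlated equilibrium. Otherwise, among the messages used with positive probability, one of the first to be removed would not be optimal when recommended.

\paragraph*{The best element property.} These mechanisms still contain a counter with infinitely many values, and removal takes infinitely many rounds. The next example, which uses the observation on identical preferences of \cite{ks}, shows that infinite mechanisms and infinitely many rounds cannot be avoided in general.

\begin{example}\label{ex:common}
Three agents all prefer $a$ to $b$ at $\theta$, and all prefer $b$ to $a$ at $\theta'$. Let $f(\theta)=\frac13a+\frac23b$ and $f(\theta')=\frac23a+\frac13b$. Corollary \ref{cor:maskin} applies.

In any implementing mechanism, a profile maximizing the common payoff at $\theta$ would be a Nash equilibrium at least as good as $f(\theta')$. It would never be removed, so no such profile exists. Separate continuity in Theorem \ref{thm:compact} therefore cannot be replaced by joint continuity, nor compactness by finiteness.

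Suppose next that $\En$ is completely bounded at $\theta$. In any round, we can take a remaining profile and replace its removed messages, one agent at a time, by undominated dominators. These survive the round, and the common payoff does not fall. So after finitely many rounds a profile at least as good as $f(\theta')$ always remains.
\end{example}

\paragraph*{Lotteries and worst alternatives.} Lotteries are essential to the distinctions drawn here. A deterministic mechanism with finitely many alternatives has finitely many payoffs, so all its reductions are completely bounded. We have not characterized universal implementation for two agents or without NWA, and we have not removed uniform NWA from Theorem \ref{thm:compact}. Theorem \ref{thm:nested} needs none of these restrictions.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ladder}}\label{app:ladder}

We define the mechanism, show that certain messages cannot be removed, and then show that the unwanted ones can.

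\paragraph{Part 1) The mechanism.} The messages in $\Theta$ are called \textit{plain}. Agent $i$ also has \textit{long} messages $(x_i,r^i,v_i,\nu_i)$, where
\[
r^i\in\Theta,\qquad x_i\in X_i(r^i),\qquad v_i\in\{0,*\}\sqcup\Theta,\qquad \nu_i\in\mathbb{N}=\{0,1,\dots\}.
\]
For a plain message $r$ we put $x_i=r^i=r$, $v_i=0$ and $\nu_i=\infty$. We call $\nu_i$ the \textit{level} of the message. The \textit{declared type} $\tau_i$ is the $i$th coordinate of $r^i$, and $\tau=(\tau_i)_{i\in I}$. Agent $i$ \textit{vetoes} if $v_i\neq0$. She \textit{accepts} a profile $m$ if her message is long and every plain $m_j$ belongs to $S_j(r^i)$.

With $\varepsilon=1/(2n|Z|)$, let
\[
D(m)=\begin{cases}\bar z+\varepsilon\sum_j\tau_j&\text{if at least $n-1$ agents veto,}\\ G(x)&\text{otherwise.}\end{cases}
\]
Each agent has a score $a_i(m)$:
\begin{itemize}
\item If $m_i$ is plain, then $a_i=3n$ if $r^i=\tau$ and $v_j=r^i$ for all $j\neq i$. Otherwise $a_i=-3n$.
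\item If $m_i$ is long, then $a_i=1$ if all messages are long, $r^i=\tau$ and $v_i\in\{*,\tau\}$. Otherwise $a_i=0$.
\end{itemize}
Let $\psi(\nu)=(1-n^{-\nu})/n$. Each agent also has a ladder term
\[
\ell_i(m)=\begin{cases}\psi\big(\min\{\nu_i,\,1+\min_j\nu_j\}\big)&\text{if $i$ accepts $m$,}\\0&\text{otherwise.}\end{cases}
\]
Set $g=D=G$ on $\Theta^n$, and elsewhere set
\[
g(m)=D(m)+\delta\sum_j\big(a_j(m)+\ell_j(m)\big)\tau_j .
\]
The sum has norm at most $3n^2$, and $D$ takes finitely many values. Choose $\delta>0$ so that $6n^2\delta$ is smaller than $\zeta$, than every positive coordinate of a value of $D$, and than every positive utility difference between values of $D$. By (S1), $g$ takes values in $\Delta$. Claim d) holds because a single veto has no effect on $D$ when $n\geq3$.

Fix a state $\theta$. We record three facts about a change in $i$'s message, the other messages being fixed.
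\begin{enumerate}
\item[(i)] If $\theta_i\cdot D$ changes, then $i$'s payoff changes in the same direction.
\item[(ii)] The absolute changes in the terms $\ell_j$ sum to less than $1$.
\item[(iii)] Let $\mu=\min_{j\neq i}\nu_j\leq\infty$. Suppose $i$ moves from a long message of level $\nu$ to one of level $\nu+1$, both declaring $\theta_i$, and she accepts after the move. If $\nu\leq\mu$, then $\theta_i\cdot\sum_j\ell_j\tau_j$ strictly rises. If $\nu>\mu$ and she also accepted before, it is unchanged.
\end{enumerate}
Fact (i) follows from the choice of $\delta$, and (ii) from $0\leq\ell_j<1/n$. For (iii), let $d_\nu=\psi(\nu+1)-\psi(\nu)$. If $\nu\leq\mu$, then $\ell_i$ rises by at least $d_\nu$, while each of the other $n-1$ terms changes by at most $d_{\nu+1}=d_\nu/n$. In the other case no term changes.

\paragraph{Part 2) Protected messages.} Call a long message \textit{faithful} if $r^i=\theta$ and $v_i\in\{*,\theta\}$. Fix an agent $j$ and a message $b\in M_j\setminus S_j(\theta)$. Let $N$ be the level of $b$ if it is long, and let $N=0$ if it is plain. For $i\neq j$, let $W_i$ be the set of $i$'s faithful messages of level at least $N+1$. Let $W_j$ be the set of $j$'s faithful messages of level at least $N+2$.

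\medskip
\noindent\textit{Claim. If $b\in R_j$ and $W_k\subseteq R_k$ for all $k$, then for each $i$ all members of $W_i\cup\{\theta\}$ are undominated relative to $R$.}
\medskip

Consider first the plain message $\theta$. Let the others send members of $W_k$ with $v_k=\theta$. They supply $n-1$ vetoes, so by (i) any message declaring a false type is worse than $\theta$. Any other alternative leaves $D$ unchanged and lowers $a_i$ from $3n$ to at most $1$. It changes each other score by at most $1$. By (ii), $\theta$ is the best reply.

Now take $w\in W_i$, and let the others send members of $W_k$ with $v_k=*$. A message declaring a false type is again worse than $w$. Among messages declaring $\theta_i$, a plain one lowers $a_i$ from $1$ to $-3n$ and changes each other score by at most $1$. A long one that is not faithful lowers $a_i$ from $1$ to $0$ and leaves the other scores unchanged. By (ii), all these messages are worse than $w$. So only a faithful message could dominate $w$.

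It remains to find a profile in $R_{-i}$ against which $w$ is best among faithful messages. If $i\neq j$, let $j$ send $b$ and let each remaining agent $k$ send a member of $W_k$. If $i=j$, let the others send faithful messages of level $N+1$. As $i$ ranges over faithful messages, at least $n-1$ agents veto and $\tau$ is fixed, so $D$ is constant. All scores are constant as well. In particular, if $b$ is sent and is plain, then $b\neq\theta$, so $a_j=-3n$ throughout.

In that last case nobody accepts, so all faithful messages tie. In every other case all messages are long, everybody accepts, and the level of $w$ exceeds $\mu$. By (iii), $w$ is best among faithful messages. This proves the claim.

Let a nested sequence visit $R\not\subseteq S(\theta)$, and choose $j$ and $b\in R_j\setminus S_j(\theta)$. The message $b$ is present at all earlier stages. By the claim and transfinite induction, the sets $W_i\cup\{\theta\}$ are present at all stages up to $R$, and they survive the round after $R$. From a reduction contained in $S(\theta)$ no nested round removes anything, because $g$ is constant there. So the plain message $\theta$ is never removed, which proves a).

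Moreover, when $R\not\subseteq S(\theta)$, the set $R_{-i}$ contains a profile of long messages. Against it, $i$'s payoff takes finitely many values, since all finite levels above $\mu$ have the same effect. There is therefore no infinite chain of messages in which each is dominated by the next. As domination is transitive, $R$ is completely bounded.

\paragraph{Part 3) Removable messages.} Give each message outside $S_i(\theta)$ a \textit{rank}. Long messages declaring a false type have rank $0$. The plain messages removed in the second and third rounds of (S2) have ranks $1$ and $2$, respectively. Long messages of level $\nu$ declaring the true type have rank $3+\nu$.

Let $R\not\subseteq S(\theta)$, and let $m_i\in R_i$ have the least rank among all ranked messages of all agents in $R$. We show that $m_i$ is dominated relative to $R$.

Suppose the rank is at most $2$. The components $x_k$ of all messages in $R$ are then still present at the round of (S2) that removes $x_i$. Let $x_i'\in X_i(\theta)$ dominate $x_i$ in that round, and replace $m_i$ by $(x_i',\theta,v_i,0)$. The number of vetoes is unchanged. If it is below $n-1$, or if $m_i$ declares a false type, then $\theta_i\cdot D$ rises and (i) applies. Otherwise $m_i$ is plain and declares $\theta_i$, and all other agents veto. Their messages are long, and they declare true types because rank $0$ is absent. So $\tau=\theta\neq r^i$. The replacement leaves $D$ unchanged, raises $a_i$ from $-3n$ to $0$, and changes each other score by at most $1$. By (ii) it is a strict gain.

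Suppose the rank is $3+\nu$. Then all plain messages in each $R_k$ belong to $S_k(\theta)$, and all long ones declare true types and have level at least $\nu$. Replace $m_i$ by $(x_i,\theta,v_i,\nu+1)$. This leaves $D$ and the other agents' scores unchanged. It does not lower $a_i$, since $\tau=\theta$ whenever all messages are long. After the replacement $i$ accepts, so by (iii) she strictly gains.

If $R$ is in the range of $\En$, it is completely bounded by Part 2). So $m_i$ has an undominated dominator, which lies in $R_i$ by (F4). Thus $R$ is not maximal, which completes b). The fast sequence removes all messages of least rank in each round. No ranked message is left at stage $\omega$, which proves c). \qed

\subsection{Proof of Lemma \ref{lem:base}}\label{app:base}

\paragraph{Part 1) The outcome function.} Call $s\in\cQ^n$ \textit{concordant} if all $s_i$ lie in one cell of $\cP$. Choose $B:\cQ^n\to\Delta$ such that
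\begin{itemize}
\item $B(s)=f(s_1)$ if $s$ is concordant;
\item $B(s)\in L_i(Q)$ if $s$ is not concordant and $s_j=Q$ for all $j\neq i$.
\end{itemize}
When $n\geq3$, at most one pair $(i,Q)$ fits a given $s$, so the choice is possible. When $n=2$ it is possible by \eqref{eq:overlap}.

For each $i$ and $Q$, choose a non-empty finite set $Y_i(Q)\subseteq L_i(Q)$. For each type in $\Theta_i$ that refutes $Q$, it should contain a lottery which that type strictly prefers to $f(Q)$. Fix $c_i(Q)\in Y_i(Q)$. Choose $\varepsilon>0$ such that $c_i(Q)+\varepsilon\tau\in L_i(Q)$ for all $i$, $Q$ and $\tau\in\Theta_i$.

Agents are numbered modulo $n$, and the vector $0$ refutes nothing. Call $(s,t)$ \textit{quiet} if $s$ is concordant and no $t_j$ refutes $s_{j+1}$. Define
\begin{align*}
C_i(s_{i+1},t_i)&=\begin{cases}\text{a best member of $Y_i(s_{i+1})$ for $t_i$}&\text{if $t_i$ refutes $s_{i+1}$,}\\ f(s_{i+1})&\text{otherwise,}\end{cases}\\
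H_i(s,t)&=\begin{cases}f(s_{i+1})&\text{if $t_i=0$ and $(s,t)$ is quiet,}\\ c_i(s_{i+1})+\varepsilon t_i&\text{otherwise,}\end{cases}\\
G(s,t)&=(1-n\eta-n\eta^2)B(s)+\eta\sum_iC_i(s_{i+1},t_i)+\eta^2\sum_iH_i(s,t).
\end{align*}
All sets involved are finite. So we can take $\eta>0$ small enough that a strict utility change in $B$ outweighs all other terms, and a strict utility change in one $C_i$ outweighs all the terms $H_j$.

\paragraph{Part 2) Incentives.} Fix $\theta$. Three comparisons hold for agent $i$.
\begin{enumerate}
\item[(I)] Replacing $t_i\in\Theta_i\setminus\{\theta_i\}$ by $\theta_i$ is always a strict gain.
\item[(II)] Replacing $t_i=0$ by $\theta_i$ is a strict gain if the resulting profile is not quiet, and a strict loss if it is quiet.
\item[(III)] If $s_j=Q^*$ for all $j\neq i$, then any message with $s_i=Q^*$ is strictly better than any message with $s_i\not\subseteq P^*$.
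\end{enumerate}

In (I) and (II), only $C_i$ and the terms $H_j$ can change. For (I), suppose exactly one of $t_i$ and $\theta_i$ refutes $s_{i+1}$. Then $C_i$ strictly improves, by the choice of $Y_i$ or by \eqref{eq:norefute}. If both refute it, or neither does, then $C_i$ weakly improves and quietness is unaffected. Among the terms $H_j$ only $H_i$ changes, and its utility rises by $\varepsilon(1-\theta_i\cdot t_i)>0$.

For (II), if $\theta_i$ refutes $s_{i+1}$, then the resulting profile is not quiet and $C_i$ strictly improves. If it does not, then quietness is unaffected and only $H_i$ changes. At a profile that is not quiet, its utility rises by $\varepsilon$. At a quiet profile it moves from $f(s_{i+1})$ into $L_i(s_{i+1})$, which is a strict loss by \eqref{eq:norefute}.

For (III), $B$ equals $f(\theta)$ in the first case and lies in $L_i(Q^*)$ in the second.

\paragraph{Part 3) Conclusion.} Claim a) is immediate from the definitions.

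For b), the first round follows from (I). For each cell $P\neq P^*$, choose an agent $w$ whose type $\theta_w$ refutes every $Q\in\cQ$ contained in $P$. If $w$ sends $(s_w,\theta_w)$ with $s_w\subseteq P$, the profile is not quiet: either $s$ is not concordant, or $s_{w+1}\subseteq P$ is refuted. By (II), the second round can remove all her messages $(s_w,0)$ with $s_w\subseteq P$. Now let another agent $i$ send $(s_i,\theta_i)$ with $s_i\subseteq P$. If $s$ is concordant, then $s_w\subseteq P$, and so $t_w=\theta_w$ in every remaining profile. Again the profile is not quiet, and (II) gives the third round.

For c), when everyone reports $Q^*$ and each $t_j$ is $0$ or $\theta_j$, the profile is quiet. So (II) and (III) give the two comparisons.

For d), the messages $(s_i,0)$ with $s_i\subseteq P^*$ yield $f(\theta)$. By (III), messages with $s_i\not\subseteq P^*$ are strictly worse. If $s_i\subseteq P^*$, then $(s_i,\theta_i)$ produces a quiet profile, because $s_{i+1}=Q^*$ and $t_j=0$ for $j\neq i$. It is strictly worse by (II), and the remaining messages are worse still by (I). \qed

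\subsection{Proof of Theorem \ref{thm:compact}: the compact mechanism}\label{app:compact}

Assume statement 3). By uniform NWA, Lemma \ref{lem:base} applies with $\cQ=\cP$. Let $G$ be the resulting outcome function. Let $\gamma>0$ be smaller than every positive utility difference between its values, and smaller than every positive coordinate of its values. Fix $\xi>0$ with $4n^2\xi<\gamma$, and then an integer $K>1/\xi$.

\paragraph{Part 1) The ladder.} Let $T=\{1,\dots,K\}\times(\mathbb{N}\cup\{\infty\})$, ordered lexicographically. Give it the topology of $K$ disjoint convergent sequences, in which $(k,\nu)\to(k,\infty)$. The set $T$ is well ordered and compact. Its greatest element is $\top=(K,\infty)$, and every other element $e$ has a successor $e^+$.

For $e=(k,\nu)$ and $e'=(k',\nu')$, define:
\begin{itemize}
\item $h(e)=(k-2^{-\nu-1})/K$, where $2^{-\infty}=0$;
\item $\beta(e,e')=1$ if $k=k'$, the numbers $\nu$ and $\nu'$ are finite and not both zero, and $|\nu-\nu'|\leq1$; otherwise $\beta(e,e')=0$;
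\item $\sigma(e,e')=\operatorname{sign}(\kappa(e)-\kappa(e'))$, where $\kappa(k,0)=k-1$ and $\kappa(k,\nu)=k$ for $\nu\geq1$.
\end{itemize}
The function $h$ is continuous and strictly increasing, with values in $[0,1]$. The function $\sigma$ is antisymmetric and continuous, since $\kappa$ is locally constant. The function $\beta$ is symmetric. It is separately continuous because, for fixed $e'$, it vanishes outside a finite set of isolated points.

If $e\leq e'$ and $e\neq\top$, then
\begin{equation}\label{eq:monotone}
\beta(e^+,e')\geq\beta(e,e')\quad\text{and}\quad\sigma(e^+,e')\geq\sigma(e,e').
\end{equation}
Indeed, if $\beta(e,e')=1$, then $\nu'\in\{\nu,\nu+1\}$, and so $\beta(e^+,e')=1$. The second inequality holds because $\kappa$ is non-decreasing. When $e=e'=(k,0)$, both functions rise from $0$ to $1$.

\paragraph{Part 2) The mechanism.} Agent $i$ sends either a \textit{plain} message $P\in\cP$ or a \textit{long} message
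\[
(t_i,s_i^1,\dots,s_i^K,p_i)\in\Theta_i\times\cP^K\times T.
\]
For a plain message $P$ we put $t_i=0$ and $s_i^k=P$ for all $k$. With the discrete topology on the finite sets, $M_i$ is countable, compact and metrizable.

Each profile has a \textit{reference cell}. If someone sends a plain message, it is the cell named by the first such agent. If all messages are long and $t\in\Theta$, it is the cell containing $t$. Otherwise it is a cell fixed in advance. The \textit{position} of an agent who sends a long message is
\[
e_i=\min\Big(\{p_i\}\cup\{(k,0):s_i^k\text{ differs from the reference cell}\}\Big).
\]
Let $J$ be the set of agents who send long messages, and define
\begin{align*}
\Phi(m)&=\sum_{i\in J}h(e_i)\,t_i+\sum_{\substack{i,j\in J\\ i<j}}\Big[\beta(e_i,e_j)(t_i+t_j)+\sigma(e_i,e_j)(t_i-t_j)\Big],\\
g(m)&=\frac1K\sum_{k=1}^KG(s^k,t)+\xi\,\Phi(m).
\end{align*}
The bracket is symmetric in $i$ and $j$. We have $\|\Phi\|\leq2n^2$, a bound that does not depend on $K$.

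If $J=\emptyset$, then $\Phi=0$. Otherwise each $G(s^k,t)$ has full support, so all its coordinates exceed $\gamma$. In both cases $g(m)$ is a lottery.

To check separate continuity, fix everything except $\nu$ in $p_i=(k,\nu)$. The reference cell and the other agents' positions are then fixed. The position $e_i$ is either constant in $\nu$ or equal to $(k,\nu)$ for all $\nu$. By Part 1), $g$ is continuous in $m_i$.

\paragraph{Part 3) Removal.} Fix $\theta$, with cell $P^*$. We describe a universal elimination sequence. Note that a gain of at least $\gamma$ in every term $G(s^k,t)$ outweighs any change in $\xi\Phi$.

\medskip
\noindent\textit{False types and false plain messages.} Follow the three rounds in part b) of Lemma \ref{lem:base}. In each round, replace the message to be removed by a long message with the same reports $s_i^k$ and with $t_i=\theta_i$. This gains at least $\gamma$ in every term $G(s^k,t)$. We can thus remove all long messages with $t_i\neq\theta_i$, and then all plain messages other than $P^*$. From now on the reference cell is $P^*$ at every remaining profile. So each remaining long message has a position that does not depend on the other messages.

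\medskip
\noindent\textit{Positions below $\top$.} We remove long messages in increasing order of position. Let $e=(k,\nu)\neq\top$, and suppose all long messages of lower position have been removed. Take a message $m_i$ of position $e$. Form $m_i'$ by setting $p_i=e^+$ and $s_i^k=P^*$, leaving the rest unchanged. Its first $k$ reports equal $P^*$, so its position is exactly $e^+$.

Fix remaining messages for the others. Each $j\in J\setminus\{i\}$ has $t_j=\theta_j$ and $e_j\geq e$. Put $\rho_j=\theta_i\cdot\theta_j\in[-1,1]$. Switching to $m_i'$ raises $\theta_i\cdot\Phi$ by
\begin{equation}\label{eq:gain}
\begin{split}
h(e^+)-h(e)+\sum_{j\in J\setminus\{i\}}\Big[&\big(\beta(e^+,e_j)-\beta(e,e_j)\big)(1+\rho_j)\\
&+\big(\sigma(e^+,e_j)-\sigma(e,e_j)\big)(1-\rho_j)\Big].
\end{split}
\end{equation}
By \eqref{eq:monotone}, every bracket is non-negative, so \eqref{eq:gain} is positive. The only other term that can change is $G(s^k,t)/K$. There are three cases.
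\begin{itemize}
\item The report $s_i^k$ was already $P^*$. Then this term does not change.
\item It was not $P^*$, and $s_j^k=P^*$ for all $j\neq i$. Then this term improves, by part c) of Lemma \ref{lem:base}.
\item It was not $P^*$, and $s_j^k\neq P^*$ for some $j\neq i$. Then $j$'s message is long, and $e=e_j=(k,0)$. The bracket for $j$ equals $(1+\rho_j)+(1-\rho_j)=2$. So $i$ gains more than $2\xi$ through $\xi\Phi$ and loses less than $2/K<2\xi$ through $G(s^k,t)/K$.
\end{itemize}
Thus $m_i'$ dominates $m_i$. By transfinite induction on $T$, all long messages of position below $\top$ are removed.

\medskip
\noindent\textit{The last round.} Agent $i$ is left with the plain message $P^*$ and the long message $(\theta_i,P^*,\dots,P^*,\top)$. By part c) of Lemma \ref{lem:base}, the plain message gains at least $\gamma$ in every term $G(s^k,t)$. So the long message can be removed.

Only $(P^*,\dots,P^*)$ remains, and its outcome is $f(\theta)$. By part d) of Lemma \ref{lem:base}, any unilateral deviation loses at least $\gamma$ in every term $G(s^k,t)$. The profile is therefore a strict Nash equilibrium, and the reduction is maximal. By (F1) it equals $U(\theta)$. By (F3) and (F2), it is also the only maximal nested reduction. \qed

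\end{document}
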